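# Minimax Regret Is PSPACE-Hard Below $\sqrt T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information ratios and decision-estimation coefficients describe a $T$-round learning problem by a one-round tradeoff between regret and information. Neu, Papini and Schwartz (2024) asked whether their averaged coefficient can fully characterize the minimax regret. We show that the answer changes at $\sqrt T$. Above this scale, a localized version of their coefficient determines the minimax regret of every finite class up to logarithmic factors. Below it, the minimax regret is PSPACE-hard to approximate within a polynomial factor, even for stochastic bandits whose models are listed explicitly. Specifically, for $0\le\alpha<\beta<(1+3\alpha)/5$, it is PSPACE-complete to distinguish minimax regret at most $T^\alpha$ from minimax regret at least $T^\beta$. Hence, unless the polynomial hierarchy collapses, no bounded nesting of maxima and minima of an efficiently computable objective characterizes the minimax regret. Similar results hold for two-armed contextual bandits and for the Bayesian regret. The proof uses the set of refuted models as a memory, and the randomness of the losses to address it.

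**Keywords:** Contextual bandits, information-directed sampling, decision-estimation coefficient, hardness of approximation, interactive proofs.

## 1 Introduction

This paper studies how far a one-round analysis of sequential decision making can go. The information ratio of Russo and Van Roy (2018) and the decision-estimation coefficient (DEC) of Foster et al. (2021) both replace a $T$-round game by a single tradeoff between regret and information. One hopes that some such quantity determines the minimax regret of every problem, up to factors logarithmic in $T$ and in the number of models $N$.

The constrained DEC (Foster, Golowich and Han, 2023; Chen et al., 2024) comes closest, but its regret bounds lose terms of order $\sqrt T$. It therefore does not resolve problems whose structure permits fast learning, and these are a main motivation for information-directed sampling. Neu, Papini and Schwartz (2024) introduced an averaged DEC and showed that the algorithm built on it learns quickly on several such problems. They asked whether averaging could lead to a full characterization of the minimax regret.

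Our main result is that the $\sqrt T$ term marks a computational threshold. Consider a bandit problem given as an explicit table of loss distributions. With an additive error of $\sqrt T$, its minimax regret can be approximated within logarithmic factors in randomized polynomial time. With an additive error of $T^\alpha$, for any $\alpha<1/2$, approximation within a small polynomial factor is PSPACE-hard. For example, it is PSPACE-complete to distinguish minimax regret at most $1$ from minimax regret at least $T^{0.19}$.

The strength of the hardness matters. NP-hardness would still allow a short formula that is difficult to evaluate, such as a maximum over priors. PSPACE-hardness excludes every formula with a bounded number of maxima and minima, unless the polynomial hierarchy collapses. It also excludes any general near-optimal algorithm that runs in polynomial time with an oracle for such formulas.

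The starting point is an observation from the "revelatory zero" example of Neu et al. (2024): a learner gains by discarding the models that its data have refuted. We use the refuted models as a memory. An action is cheap only after certain models have been refuted, and playing it refutes others, so actions behave like inference rules. There are only polynomially many models, and the learner may repeat any action, so it can combine parts of incompatible computations. We prevent this by letting the randomness of the losses assign a fresh address to each memory cell. An inconsistent combination then requires two addresses to collide, and finding a collision costs a lot of regret. On this memory we run the interactive proof for quantified Boolean formulas.

Several other obstacles to a general theory are known. Foster, Foster, Golowich and Rakhlin (2023) show that measures based on pairwise divergences have polynomial gaps when rewards are hidden. Hanneke and Yang (2023) prove that bandit learnability of infinite classes can be undecidable. Brukhim et al. (2025) rule out combinatorial dimensions, and prove computational hardness for an exponentially large class. Our classes have polynomial size and observed losses, so their hardness cannot be absorbed into factors of $\log N$. The classical hardness results for partially observed control and restless bandits (Papadimitriou and Tsitsiklis, 1987, 1999; Lusena et al., 2001) use an environment with a changing state. Our environment has none.

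We borrow several tools. The interactive proof is due to Shamir (1992), in the form given by Shen (1992). Its resistance to rewinding is known as state-restoration or round-by-round soundness (Ben-Sasson et al., 2016; Canetti et al., 2019). Our random addresses play the role of a hash chain (Merkle, 1989), and our models act as a filter in the sense of Bloom (1970). The deterministic version of our inference problem is an NP optimization problem related to minimum proof length (Alekhnovich et al., 2001).

**Notation.** We write $\mathcal P(S)$ for the distributions on a finite set $S$. The squared Hellinger distance is $D_H^2(P,P')=1-\sum_o\sqrt{P(o)P'(o)}$.

## 2 Preliminaries

An *instance* $I$ consists of finite sets of contexts $\mathcal X$, actions $\mathcal A$ and models $\Theta$, with $|\Theta|=N$, a known context distribution, and a horizon $T\ge2$. It also gives a finitely supported loss distribution $p(\theta,x,a)$ on $[0,1]$ for each triple. An unknown model $\theta$ is fixed. In each round $t=1,\dots,T$:

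- a context $X_t$ is drawn independently and revealed;
- the learner chooses an action $A_t$;
- the learner observes and suffers $L_t\sim p(\theta,X_t,A_t)$.

With a single context, this is a stochastic bandit problem. It is then a special case of the settings of both Neu et al. (2024) and Foster et al. (2021).

Equivalently, the learner draws a policy $\pi_t:\mathcal X\to\mathcal A$ and observes $O_t=(X_t,L_t)$. We denote the law of $O_t$ by $P_\theta(\cdot|\pi_t)$. Let $\ell(\theta,\pi)$ be the mean loss and $\ell^*(\theta)=\min_\pi\ell(\theta,\pi)$. The regret, the minimax regret and the optimal Bayesian regret under the uniform prior are

$$
\mathrm{Reg}(\theta)=\mathbb E_\theta\sum_{t=1}^T\bigl(\ell(\theta,\pi_t)-\ell^*(\theta)\bigr),\qquad
V=\inf\max_\theta \mathrm{Reg}(\theta),\qquad
V_{\rm unif}=\inf\frac1N\sum_\theta \mathrm{Reg}(\theta).
$$

The infima range over all randomized learners, with no computational restriction.

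All numbers in an instance are rational. Its size $|I|$ is the bit length of the full table, with $T$ written in unary. For fixed rationals $0\le\alpha<\beta$, the promise problem $\mathrm{Gap}(\alpha,\beta)$ asks us to distinguish $V\le T^\alpha$ from $V\ge T^\beta$. Our reductions are deterministic and run in polynomial time. They start from the PSPACE-complete problem of deciding whether a quantified Boolean formula is true (Stockmeyer and Meyer, 1973).

## 3 One-round theories of sequential decision making

### 3.1 The averaged decision-estimation coefficient

For $Q\in\mathcal P(\Theta)$, let $\bar P_Q(\cdot|\pi)$ and $\bar\ell_Q(\pi)$ be the $Q$-averages of $P_\theta(\cdot|\pi)$ and $\ell(\theta,\pi)$. Neu et al. (2024) use the surrogate information gain

$$
\mathrm{IG}_Q(\pi)=\mathbb E_{\theta\sim Q}\,D_H^2\bigl(P_\theta(\cdot|\pi),\bar P_Q(\cdot|\pi)\bigr).
$$

Their averaged DEC is $\bar\ell_Q(\pi)-\mathbb E_Q\ell^*(\theta)-\mu\,\mathrm{IG}_Q(\pi)$. We localize it to the sets $\Theta_v=\{\theta:\ell^*(\theta)\le v\}$:

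$$
D_\mu=\sup_{v\in[0,1]}\ \sup_{Q\in\mathcal P(\Theta_v)}\ \min_\pi\bigl\{\bar\ell_Q(\pi)-v-\mu\,\mathrm{IG}_Q(\pi)\bigr\},\qquad
\Phi=\min_{\mu\in\{1,\dots,T\}}\max\{\mu,\,TD_\mu\}.
$$

When all models have the same optimal loss, $D_\mu$ is exactly their coefficient at the worst prior and the best policy.

### 3.2 Formulas of bounded alternation

**Definition 1.** A complexity measure $\Gamma$ has *bounded alternation* if there are a constant $k$ and a polynomial-time computable rational-valued function $f$ such that

$$
\Gamma(I)=\max_{z_1}\min_{z_2}\max_{z_3}\cdots f(I,z_1,\dots,z_k),
$$

where each $z_i$ ranges over bit strings of length polynomial in $|I|$.

For such a measure, deciding whether $\Gamma(I)\ge y$ lies in the level $\Sigma_k^p$ of the polynomial hierarchy.

Since the instance is explicit, a single $z_i$ can describe a prior, a randomized policy, an improper reference model, a subclass or a partition of the class. When evaluated with polynomially many bits of precision, $\Phi$ has bounded alternation. So do the offset and constrained DEC, the worst-case information ratio, and the algorithmic information ratio of Xu and Zeevi (2023). The Bellman recursion for the optimal regret is not of this form, because its depth is $T$.

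## 4 Bandits that compute

### 4.1 Derivation games

A *derivation game* has a finite set of *tokens* $\mathcal U$, a goal $g\in\mathcal U$ and a finite set of *rules* $\mathcal R$. Each rule $a$ has premises $\mathrm{pre}(a)\subseteq\mathcal U$ and a nonempty set of outputs $\mathrm{out}(a)\subseteq\mathcal U$.

A *prover* starts with no tokens. In one *move*, it selects a rule whose premises it holds and receives an independent uniform element of $\mathrm{out}(a)$. Tokens are never lost, and rules can be repeated. The prover may randomize or stop. It *wins* if it obtains $g$.

### 4.2 The bandit of a derivation game

We build two versions of an instance from a game. Put $\omega=1$ in the *single-context version* and $\omega=2|\mathcal R|$ in the *two-action version*. Fix integers $R\ge2$ and $T\ge100$ and a rational $\gamma\ge1/T$ such that

$$
2^{15}\gamma^2\omega R^3\,T\ln T\le1. \tag{1}
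$$

Set $\phi=\omega R/T$ and $\Delta=\gamma\omega R^2$. Then $\Delta^2/\phi=\gamma^2\omega R^3T$, and (1) gives $\phi\le1$ and $\gamma\le\omega\gamma\le\Delta\le1/100$.

**Models.** Each model is a set $S\subseteq\mathcal U$. Observing a token will refute the models that contain it. Let $q$ be the least prime with $q\ge\max\{|\mathcal U|,2R\}$, and identify tokens with distinct residues modulo $q$. The *hashed models* are the $q^2$ sets

$$
S_{y,z}=\bigl\{u\in\mathcal U:\ (yu+z \bmod q)<\lfloor q/(2R)\rfloor\bigr\},\qquad 0\le y,z<q.
$$

In a uniformly random hashed model, the membership events are pairwise independent, with a common probability $\zeta\in[1/(4R),1/(2R)]$. So for $|H|\le R$ and $u\notin H$,

$$
\Pr_S\bigl[u\in S,\ S\cap H=\emptyset\bigr]\ge\zeta-R\zeta^2\ge\frac1{8R}. \tag{2}
$$

The class consists of the hashed models, $q^2$ copies of $\emptyset$ and $q^2$ copies of $\{g\}$. The copies matter only for the uniform prior.

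**Arms.** There is an arm for each rule, two *final arms* $e_0,e_1$, and an arm called *pass*. Their gaps under $S$ are

$$
\begin{aligned}
r(S,a)&=\omega\gamma+\Delta\,\mathbb I\{\mathrm{pre}(a)\cap S\ne\emptyset\}\qquad(a\in\mathcal R),\\
r(S,e_0)&=\gamma\,\mathbb I\{g\in S\},\qquad r(S,e_1)=\gamma\,\mathbb I\{g\notin S\},\qquad r(S,\text{pass})=0.
\end{aligned}
$$

In the single-context version, the action set is $\mathcal R\cup\{e_0,e_1\}$. In the two-action version, a context $x_0$ of probability $1/2$ offers $e_0$ and $e_1$. Each rule $a$ has its own context, of probability $1/\omega$, which offers $a$ and pass. In both versions, every context offers an arm of gap zero under every model.

**Losses.** Playing $a$ under $S$ produces a bit $Y\sim\mathrm{Ber}(1/2+2r(S,a))$ and an independent *label*. If $a$ is a rule, it *fires* with probability $\phi$, and a uniform $u\in\mathrm{out}(a)$ is then drawn.

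- If $u\notin S$, the label is $u$.
- If $u\in S$, the label is one of two *alarms*, which tells the learner whether $g\in S$.
- If nothing fires, the label is blank.

Number the labels by $Z\in\{0,\dots,|\mathcal U|+2\}$. With an independent uniform sign $\varsigma$, the loss is

$$
L=\frac14+\frac Y2+\frac{\varsigma Z}{8(|\mathcal U|+2)}.
$$

Its mean is $1/2+r(S,a)$, so $r$ is the instantaneous regret. The loss reveals $(Y,Z)$ and carries no further information about $S$.

## 5 Main results

### 5.1 Below $\sqrt T$

**Theorem 1.** *Let $\alpha\in[0,1/2)$ be rational.*

*(a) For every rational $\beta$ with $\alpha<\beta<(1+3\alpha)/5$, the problem $\mathrm{Gap}(\alpha,\beta)$ is PSPACE-complete, already for instances with a single context.*

*(b) For some rational $\beta>\alpha$, it is PSPACE-complete already for instances with two actions.*

*The hard instances satisfy $|I|\le T^{C_1}$ for an absolute constant $C_1$. Those with $V\ge T^\beta$ also have $V_{\rm unif}\ge T^\beta$.*

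The interval in (a) is nonempty for every $\alpha<1/2$. Since $V_{\rm unif}\le V$, the optimal Bayesian regret is equally hard to approximate.

**Corollary 1 (formulas).** *For each $\alpha\in[0,1/2)$ there is an $\varepsilon>0$ with the following property. If a measure $\Gamma$ of bounded alternation satisfies*

$$
\Gamma\le|I|^\varepsilon(V+T^\alpha)\qquad\text{and}\qquad V\le|I|^\varepsilon(\Gamma+T^\alpha)
$$

*on all sufficiently large instances, then $\mathrm{PSPACE}=\Sigma_k^p$ for some $k$.*

**Corollary 2 (algorithms).** *With the same $\alpha$ and $\varepsilon$, suppose that a randomized learner receives $I$, runs in time polynomial in $|I|$, and satisfies*

$$
\frac1N\sum_\theta\mathrm{Reg}(\theta)\le|I|^\varepsilon(V+T^\alpha)
$$

*on all sufficiently large instances. Then $\mathrm{PSPACE}=\mathrm{BPP}$. If the learner may also query an oracle in the polynomial hierarchy, then the hierarchy collapses.*

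The factor $|I|^\varepsilon$ eventually exceeds every fixed power of $\ln(N|\mathcal A|T)$. Corollary 2 applies both to nearly minimax learners and to nearly Bayes-optimal ones.

### 5.2 Above $\sqrt T$

The next theorem shows that the exponent $1/2$ in both corollaries is sharp.

**Theorem 2.** *There is an absolute constant $C$ such that every instance satisfies*

$$
\Phi\le C(V+\sqrt T)\qquad\text{and}\qquad V\le C(\Phi+\sqrt T)\ln(NT)\ln T.
$$

*A randomized polynomial-time learner attains the second bound. Moreover, in randomized polynomial time one can compute a number $\widehat V$ such that, with probability at least $2/3$,*

$$
V\le\widehat V\le C(V+\sqrt T)\ln(NT)\ln T.
$$

That a DEC describes this regime was established by Foster, Golowich and Han (2023), for the constrained DEC under a growth condition. Theorem 2 is a counterpart for the averaged DEC that needs no growth condition. We prove it in Appendix A.1.

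### 5.3 Hidden losses

In stochastic partial monitoring, the table gives a mean loss and a signal distribution for each model and action. The learner observes only the signal. Here the hardness extends to every sublinear exponent.

**Theorem 3.** *For stochastic partial monitoring, $\mathrm{Gap}(\alpha,\beta)$ is PSPACE-hard for all rationals $0\le\alpha<\beta<(1+2\alpha)/3$.*

The proof is in Appendix A.2.

## 6 Analysis

The reduction has two steps. The first turns a formula into a derivation game.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Given a quantified Boolean formula $\psi$ of length $n\ge2$ and an integer $R\ge2$, one can construct in time $(nR)^{C_0}$ a derivation game such that:*

*(i) if $\psi$ is true, some prover surely wins within $(n\log_2R)^{C_0}$ moves;*

*(ii) if $\psi$ is false, every prover making at most $R$ moves wins with probability at most $1/16$.*

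The proof is in Appendix B.1. A configuration of the verifier has polynomially many bits, far more than fit in the name of a token. However, a prover with $R$ moves visits at most $R$ configurations. Random names of $O(\log R)$ bits suffice to keep their contents apart.

The second step converts moves into regret.

**Lemma 2.** *Both versions of the instance in Section 4.2 have the following properties.*

*(i) If some prover surely wins within $n'$ moves, then $V\le2n'\gamma T/R$.*

*(ii) If every prover making at most $R$ moves wins with probability at most $1/16$, then $V_{\rm unif}\ge\gamma T/1800$.*

The proof is in Appendix B.2. Informally, a learner in case (ii) has three options, and each costs order $\gamma T$. It can choose between the final arms without knowing which is better. It can obtain $R$ firings. Or it can fire a rule without holding its premises, which costs $\Delta/\phi=R\gamma T$ under roughly a $1/R$ fraction of the models.

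### 6.1 The proof of Theorem 1

Let $\psi$ have length $n$. By padding, we may assume that $n$ exceeds any fixed constant. Fix a small rational $\delta>0$ and an integer $D>C_0/\delta$, and set

$$
T=n^D,\qquad R=\lceil T^{\beta-\alpha+\delta}\rceil,\qquad \gamma=1800\lceil T^\beta\rceil/T. \tag{3}
$$

We apply Lemma 1 and then the construction of Section 4.2.

The left side of (1) is $O(\omega\,T^{5\beta-3\alpha-1+3\delta}\ln T)$. In part (a) we have $\omega=1$, so it tends to zero when $\delta$ is small. In part (b),

$$
\omega\le2(nR)^{C_0}=O\bigl(T^{\delta+C_0(\beta-\alpha+\delta)}\bigr).
$$

The total exponent tends to $2\alpha-1<0$ as $\beta\downarrow\alpha$ and $\delta\downarrow0$, so a suitable choice again gives (1). Since $n,R\le T$, the instance has size at most $T^{C_1}$ and can be written down in time polynomial in $n$.

If $\psi$ is true, the two lemmas give

$$
V\le\frac{2(n\log_2R)^{C_0}\gamma T}{R}=O\bigl(T^{\alpha-\delta+C_0/D}\ln^{C_0}T\bigr),
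$$

which is at most $T^\alpha$ for large $n$. If $\psi$ is false, they give $V\ge V_{\rm unif}\ge T^\beta$. This proves hardness.

For membership in PSPACE, the minimax theorem for finite games gives $V=\max_QV_Q$, where $V_Q$ is the optimal Bayesian regret under the prior $Q$. For rational $Q$, depth-first backward induction computes $V_Q$ in polynomial space. Indeed, the depth is $T$, and with unnormalized posterior weights all values share a denominator of polynomial bit length. Finally, $V_Q$ is $T$-Lipschitz in $\|Q\|_1$. Enumerating a grid of priors therefore computes $V$ to exponentially small error in polynomial space. ∎

### 6.2 The proofs of Corollaries 1 and 2

By increasing $\alpha$, we may assume that it is rational. Take $\beta$ from Theorem 1(a) and put $\varepsilon=(\beta-\alpha)/(3C_1)$. On the hard instances, $|I|^\varepsilon\le T^{(\beta-\alpha)/3}$.

In Corollary 1, a true formula gives $\Gamma\le2T^{(2\alpha+\beta)/3}$. A false formula gives $\Gamma\ge T^{(\alpha+2\beta)/3}-T^\alpha$. For large $T$, the threshold $\lceil T^{(\alpha+\beta)/2}\rceil$ separates the two cases. The false formulas thus form a language in $\Sigma_k^p$, and this language is PSPACE-complete.

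In Corollary 2, the learner's average regret is at most $2T^{(2\alpha+\beta)/3}$ for a true formula and at least $T^\beta$ for a false one. Polynomially many simulations estimate it within $1$ with high probability, which decides the formula in BPP. With an oracle in $\Sigma_k^p$, the same argument gives $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\Sigma_k^p}\subseteq\Sigma_{k+2}^p$. The last inclusion is the relativized theorem of Lautemann (1983). ∎

## 7 Discussion

**The source of the hardness.** In our single-context instances, every model has optimal loss $1/2$, and its unique optimal action is one of two fixed arms. The learner needs only one bit. The difficulty lies in ordering the experiments that make it safe to learn that bit.

**Regular likelihoods.** Exact refutation is not essential. Mix every loss distribution, with weight $T^{-3}$, with the uniform distribution on all loss values. This multiplies all gaps by $1-T^{-3}$ and changes the law of a run by at most $T^{-2}$ in total variation. Every regret changes by at most $2/T$, and all log-likelihood ratios become $O(\ln T)$.

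**Other descriptions of regret.** The asymptotic theory of Graves and Lai (1997) fixes the instance and lets $T$ grow, so it does not conflict with Theorem 1. Our instances grow with $T$, the regime that motivates non-asymptotic theories such as that of Wagenmaker and Foster (2023). Corollary 1 does not exclude descriptions that keep a recursion over all rounds, such as that of Xu (2026).

**Open questions.** Our losses take polynomially many values, and the reduction does not cover Bernoulli or Gaussian losses. For $\alpha<1/2$, we also leave open the complexity of $\mathrm{Gap}(\alpha,\beta)$ when $(1+3\alpha)/5\le\beta\le1/2$.

## Appendix A. Proofs of the remaining main results

### A.1 The proof of Theorem 2

**Lower bound.** Let $\mu=\lceil\Phi\rceil-1$. We may assume $\mu\ge2000\sqrt T$, since otherwise the bound is immediate. As $\mu<\Phi$, we have $D_\mu>\mu/T$. So there are $v$ and $Q\in\mathcal P(\Theta_v)$ such that

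$$
\bar\ell_Q(\pi)-v>\frac\mu T+\mu\,\mathrm{IG}_Q(\pi)\qquad\text{for every }\pi.
$$

Fix a learner. Let $\tau$ be the first time at which $\sum_{t\le\tau}(\bar\ell_Q(\pi_t)-v)\ge\mu/1000$. Each term lies in $(\mu/T,1]$. Hence $\tau\le T$ and

$$
\sum_{t\le\tau}\mathrm{IG}_Q(\pi_t)\le\frac1{1000}+\frac1\mu\le\delta_0:=0.0015.
$$

Run the learner with outcomes drawn from $\bar P_Q(\cdot|\pi_t)$, and draw $\theta\sim Q$ independently of the run. Put

$$
\xi_t=\sqrt{P_\theta(O_t|\pi_t)/\bar P_Q(O_t|\pi_t)}-1,\qquad h_t=D_H^2\bigl(P_\theta(\cdot|\pi_t),\bar P_Q(\cdot|\pi_t)\bigr).
$$

Given $\theta$, the past and $\pi_t$, the variable $\xi_t$ has mean $-h_t$ and second moment $2h_t$. Since $\mathbb E\sum_{t\le\tau}h_t\le\delta_0$,

$$
\mathbb E\sum_{t\le\tau}\xi_t^2\le2\delta_0,\qquad \mathbb E\Bigl|\sum_{t\le\tau}\xi_t\Bigr|\le\delta_0+\sqrt{2\delta_0}.
$$

By Markov's inequality, with probability at least $3/4$ both $\sum\xi_t^2\le1/4$ and $|\sum\xi_t|\le1/2$ hold. We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. On this event, the likelihood ratio $\prod_{t\le\tau}(1+\xi_t)^2$ is therefore at least $e^{-3/2}$.

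The martingale sum $\sum_{t\le\tau}(L_t-\bar\ell_Q(\pi_t))$ has variance at most $T/4$. By Chebyshev's inequality, the event

$$
F=\Bigl\{\sum_{t\le\tau}(L_t-v)\ge\mu/2000\Bigr\}
$$

has probability at least $3/4$ in this run. Changing measure gives $\mathbb E_{\theta\sim Q}\mathbb P_\theta(F)\ge e^{-3/2}/2\ge1/10$.

On the other hand, for $\theta\in\Theta_v$,

$$
\mathbb E_\theta\Bigl(\sum_{t\le\tau}(L_t-v)\Bigr)_+\le\mathrm{Reg}(\theta)+\mathbb E_\theta\Bigl|\sum_{t\le\tau}(L_t-\ell(\theta,\pi_t))\Bigr|\le\mathrm{Reg}(\theta)+\frac{\sqrt T}2.
$$

Thus $\mu/20000\le V+\sqrt T/2$, and $\Phi\le20000(V+\sqrt T)$.

**Learning at a fixed level.** Fix an integer $\mu\ge\Phi$. Since $D_\mu$ is nonincreasing in $\mu$, we have $D_\mu\le\mu/T$. Let $\theta_0$ be the true model.

The subroutine $\mathrm{IDS}(v)$ starts from the uniform distribution $Q_1$ on $\Theta_v$. It plays a policy $\pi_t$ that minimizes $\bar\ell_{Q_t}(\pi)-\mu\,\mathrm{IG}_{Q_t}(\pi)$ up to an error of $\mu/T$, and updates

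$$
Q_{t+1}(\theta)\propto Q_t(\theta)\sqrt{P_\theta(O_t|\pi_t)}.
$$

If no model has positive weight, it plays a fixed policy. This is the regularized algorithm of Neu et al. (2024), with optimism supplied by the restriction to $\Theta_v$. Its analysis follows theirs and that of Zhang (2006).

Suppose $\theta_0\in\Theta_v$. Define

$$
J_t=\mathbb E_{\theta\sim Q_t}D_H^2\bigl(P_\theta(\cdot|\pi_t),P_{\theta_0}(\cdot|\pi_t)\bigr),\qquad
W_t=\sum_{\theta\in\Theta_v}\prod_{s\le t}\sqrt{\frac{P_\theta(O_s|\pi_s)}{P_{\theta_0}(O_s|\pi_s)}}.
$$

Then $W_0\le N$, $W_t\ge1$, and the conditional mean of $W_t$ is $(1-J_t)W_{t-1}$. So $W_t\exp(\sum_{s\le t}J_s)$ is a supermartingale. With probability at least $1-T^{-2}$, it follows that $\sum_{t\le T}J_t\le\iota:=\ln(2NT^2)$.

The triangle inequality for $D_H$ and the convexity of $D_H^2$ give $\mathrm{IG}_{Q_t}(\pi_t)\le4J_t$. Total variation is at most $\sqrt{2D_H^2}$, so $|\ell(\theta_0,\pi_t)-\bar\ell_{Q_t}(\pi_t)|\le\sqrt{2J_t}$. Put $\sigma=\sqrt{2T\iota}$. On the event above, for every $s\le T$,

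$$
\sum_{t\le s}\bigl(\ell(\theta_0,\pi_t)-v\bigr)\le2\mu+4\mu\iota+\sigma\le6\mu\iota+\sigma. \tag{4}
$$

**Searching for the level.** Fix an integer $B$ between $6\mu\iota+2\sigma$ and twice that number. The learner maintains an interval $[b,b+w]$, initially $[0,1]$. While $w>1/T$, it repeats the following phase.

1. Set $v=b+w/3$ and run a fresh copy of $\mathrm{IDS}(v)$ for $n=\lceil6B/w\rceil$ rounds. Abort as soon as the sum of $L_t-v$ over the phase exceeds $B$.
2. If the phase was aborted, replace the interval by $[v,b+w]$. Otherwise replace it by $[b,b+2w/3]$.

It then runs $\mathrm{IDS}(b+w)$. The whole procedure ends after $T$ rounds.

By the maximal Azuma–Hoeffding inequality, with probability at least $1-T^{-2}$ the sum of $L_t-\ell(\theta_0,\pi_t)$ over every time interval is at most $\sigma$ in absolute value. Assume this, and assume that (4) holds in every phase with $\theta_0\in\Theta_v$. There are $O(\ln T)$ phases, so failures of these assumptions contribute $O(1)$ to the regret.

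The interval always contains $\ell^*(\theta_0)$. Indeed, by (4), an aborted phase implies $\ell^*(\theta_0)>v$. A completed phase implies $n(\ell^*(\theta_0)-v)\le B+\sigma\le2B$, and hence $\ell^*(\theta_0)\le v+w/3$.

The regret of each phase is therefore at most $(B+1+\sigma)+nw/3\le6B$. By (4), the final run costs at most $B+1$. Taking $\mu=\lceil\Phi\rceil$ proves the upper bound.

**Computation.** The objective of $\mathrm{IDS}(v)$ is a sum over contexts. Its terms involve only square roots and rational operations on the table, so it can be minimized to the required accuracy in polynomial time.

To choose $\mu$, simulate the learner for every $\mu\in\{1,\dots,T\}$ and every model. Polynomially many simulations estimate all these regrets within $1$, with total failure probability at most $1/(3T)$. Choose the $\mu$ with the smallest estimated worst-case regret, and let $\widehat V$ be that estimate plus $1$. This choice adds at most $3$ to the regret bound, and $\widehat V$ has the stated property. ∎

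### A.2 The proof of Theorem 3

Use the single-context construction with mean losses $1/2+r(S,a)$, and reveal only the label. Replace (1) by the conditions $R\le T$ and $\gamma R^2\le1/100$.

In the proof of Lemma 2, condition (1) is used only to keep the parameters in range and to bound the likelihood ratio of the bits $Y_t$. These bits are now unobserved, so that ratio equals $1$, and inequality (5) below holds without further assumptions. Lemma 2 therefore remains valid.

With the parameters (3), we have $\gamma R^2=O(T^{3\beta-2\alpha-1+2\delta})$. This tends to zero for small $\delta$, which also gives $R\le T$. The rest of the reduction in Section 6.1 is unchanged. ∎

## Appendix B. Technical proofs

### B.1 From formulas to games: The proof of Lemma 1

**The polynomials.** This part and the next recall the protocol of Shamir (1992) and Shen (1992). Write $\psi=\mathsf Q_1x_1\cdots\mathsf Q_mx_m\,\varphi$, with $\varphi$ in conjunctive normal form. Both $m$ and the number of literal occurrences are at most $n$. Let $k=\lceil\log_2(16nR)\rceil$, and let $\mathbb F$ be the field with $2^k$ elements. It can be constructed by exhaustive search in time $2^{O(k)}$.

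In $\varphi$, replace $\neg x_i$ by $1-x_i$, each clause by $1-\prod(1-\text{literal})$, and the conjunction by a product. The resulting polynomial $G_0$ agrees with $\varphi$ on $\{0,1\}^m$ and has degree at most $n$ in each variable.

For a polynomial $G$, write $G^{(b)}$ for its restriction to $x_i=b$, and define

$$
\forall_iG=G^{(0)}G^{(1)},\qquad \exists_iG=1-(1-G^{(0)})(1-G^{(1)}),\qquad \mathsf L_iG=(1-x_i)G^{(0)}+x_iG^{(1)}.
$$

For $i=m,m-1,\dots,1$, apply $\mathsf L_1,\dots,\mathsf L_m$ and then the operator of the quantifier $\mathsf Q_i$. This produces $G_0,G_1,\dots,G_J$, where $J=m(m+1)$.

Quantifier operators are applied only to multilinear polynomials, so every $G_j$ has degree at most $n$ in each variable. Each $\mathsf L_i$ preserves values on $\{0,1\}^m$ and fixes polynomials that do not involve $x_i$. Hence $G_J$ is the constant $1$ if $\psi$ is true, and $0$ otherwise.

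For each $j\ge1$, the operator used at step $j$ gives an index $i$ and an explicit function $f_j$ with

$$
G_j(x)=f_j\bigl(x_i,\ G_{j-1}(x|x_i=0),\ G_{j-1}(x|x_i=1)\bigr).
$$

Here $x|x_i=\rho$ denotes $x$ with its $i$th coordinate replaced by $\rho$.

**The verifier.** A *claim* $(j,x,y)$ is true if $G_j(x)=y$. The verifier starts with the claim $(J,\mathbf 0,1)$. While $j\ge1$, it does the following.

1. Guess a univariate polynomial $h$ of degree at most $n$.
2. Reject unless $y=f_j(x_i,h(0),h(1))$.
3. Draw a uniform $\rho\in\mathbb F$ and pass to the claim $(j-1,\ x|x_i=\rho,\ h(\rho))$.

At $j=0$ it accepts if $G_0(x)=y$, and rejects otherwise.

If the current claim is true, guessing $h(\cdot)=G_{j-1}(x|x_i=\cdot)$ passes the test and keeps the claim true. If it is false, every $h$ that passes the test differs from that polynomial. At most $n$ values of $\rho$ then produce a true claim.

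**A program for the verifier.** Consider a machine with two binary stacks and a register holding at most $k$ bits. Its instructions are:

- *push* a specified bit onto a stack;
- *pop* a stack, and branch on $0$, $1$ or empty;
- *read* and remove the first bit of the register, and branch in the same way;
- *guess* one of two next lines;
- *draw* $k$ uniform bits into the register, all at once;
- *accept* or *reject*.

Two stacks simulate a Turing machine tape with constant overhead. Our program pushes $\psi$ and a description of $\mathbb F$, and then runs a fixed implementation of the verifier, with one draw for each $\rho$. It has $O(n+k)$ lines and executes $(n\log_2R)^{O(1)}$ instructions. A *configuration* consists of the current line and the contents of the register and both stacks.

**Tokens and rules.** Let $M=16R^2$. The integers $0,\dots,M$ serve as names, and $0$ names the empty stack. Besides the goal $g$, there are two kinds of token:

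- $\mathrm{Cell}(\kappa,b,\lambda)$, for a nonzero name $\kappa$, a bit $b$ and a name $\lambda$;
- $\mathrm{Conf}(s,\rho,\lambda_1,\lambda_2)$, for a line $s$, register contents $\rho$ and names $\lambda_1,\lambda_2$.

A *start* rule has no premises and outputs the Conf token with the first line, an empty register and names $0,0$. For each $(b,\lambda)$, an *allocation* rule has no premises and has the output set $\{\mathrm{Cell}(\kappa,b,\lambda):1\le\kappa\le M\}$.

The remaining rules are listed below, for all values of the free variables. Primed or subscripted lines are the successors prescribed by line $s$. The second stack is treated symmetrically.

| Instruction at $s$ | Premises | Outputs |
|---|---|---|
| push $b$ | $\mathrm{Conf}(s,\rho,\lambda,\lambda_2)$, $\mathrm{Cell}(\kappa,b,\lambda)$ | $\mathrm{Conf}(s',\rho,\kappa,\lambda_2)$ |
| pop | $\mathrm{Conf}(s,\rho,\kappa,\lambda_2)$, $\mathrm{Cell}(\kappa,b,\lambda)$ | $\mathrm{Conf}(s_b,\rho,\lambda,\lambda_2)$ |
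| pop | $\mathrm{Conf}(s,\rho,0,\lambda_2)$ | $\mathrm{Conf}(s_{\rm empty},\rho,0,\lambda_2)$ |
| read or guess | $\mathrm{Conf}(s,\rho,\lambda_1,\lambda_2)$ | the successor token (one rule for each guess) |
| draw | $\mathrm{Conf}(s,\rho,\lambda_1,\lambda_2)$ | all $\mathrm{Conf}(s',\rho',\lambda_1,\lambda_2)$ with $\rho'\in\{0,1\}^k$ |
| accept | $\mathrm{Conf}(s,\rho,\lambda_1,\lambda_2)$ | $g$ |

There are $O((n+k)2^kM^3)$ tokens and rules, so the game can be written down in time $(nR)^{O(1)}$.

**Proof of (i).** The prover follows the program with correct guesses. It allocates a cell before each push, and uses that same cell at the matching pop. Each instruction takes at most two moves. Collisions of names do not invalidate any of these moves, and the verifier accepts for all values of the draws. So the prover surely wins.

**Proof of (ii).** Let $\psi$ be false. Let $\mathcal D$ be the set of configurations reachable by a partial execution in which no draw produces a true claim. All claims along such an execution are false. Therefore:

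- $\mathcal D$ contains the initial configuration and no accepting configuration;
- $\mathcal D$ is closed under every instruction other than draw;
- at a draw from a configuration in $\mathcal D$, at most $n$ of the $2^k$ successors lie outside $\mathcal D$.

For the last property, fix one such execution reaching the configuration. All but at most $n$ values of $\rho$ extend it to another such execution.

While all allocated names are distinct, we give them meanings as follows. The name $0$ denotes the empty stack. If $\mathrm{Cell}(\kappa,b,\lambda)$ is held and $\lambda$ denotes a stack, then $\kappa$ denotes that stack with $b$ pushed on top. Each name is the first entry of at most one held cell. So each name denotes at most one stack, and its meaning never changes once defined.

Call a move *lucky* if it allocates a previously allocated name, or if it is a draw that leads from a configuration in $\mathcal D$ to one outside $\mathcal D$. We claim that, before the first lucky move, every held Conf token denotes a configuration in $\mathcal D$.

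This follows by induction on the moves. The start rule gives the initial configuration. In a push, the Cell premise makes $\kappa$ denote the correct new stack. In a pop, the Cell premise is the unique cell of $\kappa$, so it gives the actual top bit and remainder. The other rules leave the stacks unchanged. Thus each new Conf token denotes a successor of a configuration in $\mathcal D$, and this successor lies in $\mathcal D$ unless the move is lucky.

In particular, $g$ cannot be obtained without a lucky move. Given that none has occurred, the next move is lucky with probability at most $\max\{R/M,\ n2^{-k}\}\le1/(16R)$. A union bound over the $R$ moves completes the proof. ∎

### B.2 From games to regret: The proof of Lemma 2

**Proof of (i).** The learner imitates the prover. For each move, it plays the selected rule whenever it is offered, until the rule fires. In the other contexts it plays pass or $e_0$. It stops when it observes $g$ or an alarm, which happens within $n'$ firings.

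Under the model $S$, the learner never observes a token in $S$. Each rule it plays therefore has no premise in $S$, and has gap $\omega\gamma$. When it stops, it knows whether $g\in S$, so it incurs no further regret.

In expectation, a firing takes $1/\phi$ plays of the rule and $\omega/\phi$ rounds. Each of the other rounds costs at most $\gamma$. The total regret is at most $2n'\omega\gamma/\phi=2n'\gamma T/R$.

**Proof of (ii).** Fix a learner and let $c=1/600$. Write $\mathrm{Reg}_{\rm hash}$ for its average regret over the hashed models. Suppose, for a contradiction, that

$$
\max\bigl\{\mathrm{Reg}(\emptyset),\ \mathrm{Reg}(\{g\}),\ \mathrm{Reg}_{\rm hash}\bigr\}\le c\gamma T.
$$

The regret under the uniform prior is the mean of these three numbers, so a contradiction proves the claim. Probabilities and expectations without a subscript refer to the model $\emptyset$, under which there are no alarms.

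Let $H_t$ be the set of tokens observed before round $t$. Call round $t$ a *cheat* if $A_t$ is a rule with $\mathrm{pre}(A_t)\not\subseteq H_t$. Put $m=\lceil1/\phi\rceil\le2/\phi$. Call a round *early* if it is preceded by fewer than $m$ cheats and fewer than $R$ firings. For a model $S$, define

$$
E_t^S=\{\text{round }t\text{ is early and }H_t\cap S=\emptyset\}.
$$

These events decrease in $t$, and $E_t^S$ is determined before round $t$.

*Step 1: change of measure.* We show that every event $F$ determined by the past, $X_t$ and $A_t$ satisfies

$$
\mathbb P_S(F)\ge\tfrac12\bigl(\mathbb P(F\cap E_t^S)-T^{-4}\bigr). \tag{5}
$$

Consider a history in $E_t^S$ that has positive probability under $\emptyset$. Each of its labels has the same probability under $S$ and under $\emptyset$. Its likelihood ratio is therefore $\Lambda=\prod_{s<t}(1+\xi_s)$, where $1+\xi_s$ is the likelihood ratio of the bit $Y_s$. We set $\xi_s=0$ outside $E_s^S$.

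The $\xi_s$ are martingale differences under $\mathbb P$. Both values of $Y_s$ have probability at least $1/4$, so

$$
|\xi_s|\le d_s:=8\,|r(S,A_s)-r(\emptyset,A_s)|\,\mathbb I\{E_s^S\}.
$$

The bound $d_s$ is determined before $Y_s$ is drawn. On $E_s^S$, playing a rule with a premise in $S$ is an early cheat, and there are at most $m$ early cheats. By (1), we surely have

$$
\sum_sd_s^2\le64(\gamma^2T+\Delta^2m)\le192\,\gamma^2\omega R^3T\le\nu:=\frac1{128\ln T}.
$$

Hoeffding's lemma shows that $\exp(-\lambda\sum\xi_s-\lambda^2\sum d_s^2/2)$ is a supermartingale for every $\lambda>0$. Taking $\lambda=1/(4\nu)$ gives

$$
\mathbb P\Bigl(\sum_{s<t}\xi_s<-\tfrac14\Bigr)\le e^{-1/(32\nu)}=T^{-4}.
$$

Outside this event, $\ln\Lambda\ge\sum\xi_s-\sum\xi_s^2\ge-1/4-\nu\ge-\ln2$. This proves (5).

*Step 2: there are few cheats.* Let $K$ be the number of early cheats. Let $F_t^S$ be the event that $A_t$ is a rule with a premise in $S$.

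At an early cheat, some premise lies outside $H_t$, and $|H_t|<R$. By (2), the event $F_t^S\cap E_t^S$ then holds for at least a $1/(8R)$ fraction of the hashed models. The regret under $S$ is at least $\Delta$ on $F_t^S$. Applying (5), summing over $t$ and averaging over $S$ gives

$$
\mathrm{Reg}_{\rm hash}\ge\frac\Delta2\Bigl(\frac{\mathbb EK}{8R}-T^{-3}\Bigr).
$$

Since $\Delta=\phi R\gamma T$ and $\phi R\le T$, it follows that

$$
\phi\,\mathbb EK\le16c+8T^{-2}\le17c.
$$

By Markov's inequality, $\mathbb P(K\ge m)\le17c$. Each cheat fires with conditional probability $\phi$, so the probability that some early cheat fires is also at most $17c$.

*Step 3: there are few firings.* Under $\emptyset$, each play of a rule costs $\omega\gamma$. The expected number of firings is therefore at most

$$
\frac{\phi\,\mathrm{Reg}(\emptyset)}{\omega\gamma}\le cR.
$$

So there are $R$ or more firings with probability at most $c$.

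*Step 4: the goal is not observed.* Exclude the three bad events of Steps 2 and 3. All rounds are then early. Otherwise there would be at least $m$ cheats, and the first $m$ of them would be early. Moreover, no cheat fires, so every firing is a legal move of the game.

Define a prover that simulates the learner under $\emptyset$ and makes one move for each firing. It stops just before an illegal move or after $R$ moves. Outside the bad events, it obtains exactly the tokens that the learner observes. By assumption, it wins with probability at most $1/16$. Hence, for every $t$,

$$
\mathbb P\bigl(E_t^{\{g\}}\bigr)\ge1-\frac1{16}-35c\ge\frac78.
$$

*Step 5: conclusion.* Call a round *decisive* if its context offers the final arms. In both versions, this has probability at least $1/2$, independently of the past.

In a decisive round, either $r(\emptyset,A_t)\ge\gamma$ or $A_t=e_0$. The arm $e_0$ has gap $\gamma$ under $\{g\}$. Using (5) with $S=\{g\}$,

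$$
\begin{aligned}
\frac{7T}{16}&\le\sum_t\mathbb P\bigl(r(\emptyset,A_t)\ge\gamma\bigr)+\sum_t\mathbb P\bigl(A_t=e_0,\ E_t^{\{g\}}\bigr)\\
&\le\frac{\mathrm{Reg}(\emptyset)}\gamma+\frac{2\,\mathrm{Reg}(\{g\})}\gamma+T^{-3}\ \le\ 3cT+T^{-3}.
\end{aligned}
$$

This is false for $c=1/600$ and $T\ge100$, which gives the required contradiction. ∎
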